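\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\chase}{\mathit{chase}}
\newcommand{\thy}{\mathit{th}}
\newcommand{\bag}{\mathit{bag}}
\newcommand{\node}{\mathit{node}}
\newcommand{\pth}{\mathit{path}}
\newcommand{\PTIME}{\textsf{PTIME}}
\newcommand{\PSPACE}{\textsf{PSPACE}}

\title{Harmless but Undecidable: A Counterexample, and a Short
Tractability Proof for One-Round EGDs in Warded Datalog+/-}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ontological query answering asks whether a query follows from a database and a
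set of constraints, typically tuple-generating dependencies (TGDs) and
equality-generating dependencies (EGDs). Bellomarini and Sallinger introduced
harmless EGDs, and their main theorem states that conjunctive query answering
under warded TGDs and harmless EGDs is PTIME-complete in data complexity. We
show that this statement is false. The problem is undecidable for a fixed set of
rules and a fixed query, even on satisfiable inputs. Our rules also pass their
syntactic test, safe taintedness.

We then prove the PTIME bound under a different hypothesis: the TGDs are warded,
and one round of EGD applications to the possibly infinite TGD chase suffices to
answer all queries. This covers separable EGDs. It also covers safely tainted
EGDs, provided taint is shared among all occurrences of an existential variable.
The proof is elementary and self-contained. It needs no proof trees, no
alternation and no separate satisfiability test. Finally, we show that a single
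violation of the amended syntactic condition can make the problem PSPACE-hard.
\end{abstract}

\section{Introduction}

In \emph{ontological query answering} we are given a database $D$, constraints
$\Sigma$ and a query $Q$, and must decide whether $Q$ holds in every extension
of $D$ that satisfies $\Sigma$. In the Datalog$^\pm$ languages, $\Sigma$
consists of a set $\Sigma_T$ of TGDs, which create facts and labelled nulls, and
a set $\Sigma_E$ of EGDs, which identify values. For \emph{warded} TGDs alone,
the problem is in \PTIME{} in data complexity~\cite{AGP14,GP15}. With EGDs, even
very simple TGDs make it undecidable~\cite{CV85,Mit83}.

Bellomarini and Sallinger~\cite{BS21} call $\Sigma_E$ \emph{harmless} if,
roughly, the chase under $\Sigma$ is always a homomorphic image of the chase
under $\Sigma_T$. Their main result~\cite[Theorems~5.2 and~5.3]{BS21} asserts
that warded TGDs with harmless EGDs still have \PTIME{} data complexity. The
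following rules show what goes wrong.

\begin{example}
\begin{align*}
\node(x) &\to \exists y\ \mathit{right}(x,y),\node(y) \tag{$\sigma_1$}\\
\node(x) &\to \exists y\ \mathit{up}(x,y),\node(y) \tag{$\sigma_2$}\\
\mathit{right}(x,z),\mathit{right}(x,z') &\to z=z' \tag{$\eta_1$}\\
\mathit{up}(x,z),\mathit{up}(x,z') &\to z=z' \tag{$\eta_2$}\\
\mathit{right}(x,y),\mathit{up}(y,z),\mathit{up}(x,y'),\mathit{right}(y',z')
 &\to z=z' \tag{$\eta_3$}
\end{align*}
\textit{Each node has exactly one neighbour to its right and one above it, and
the two moves commute.}~$\blacksquare$
\end{example}

From $D=\{\node(a)\}$ the TGDs build a binary tree, and the EGDs fold it into an
infinite grid. The grid is an image of the tree, so harmlessness permits this.
Each identification, however, creates new matches for the \emph{EGDs}.
Harmlessness does not limit this feedback, which is enough to simulate arbitrary
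computations.

\medskip\noindent\textbf{Contribution.}
The main theorem of~\cite{BS21} cannot be proved at its stated strength. We
refute it, and give a short proof of a corrected version.
\begin{enumerate}
\item We show that \textbf{query answering with warded TGDs and harmless EGDs is
undecidable}, for fixed rules and a fixed query (Theorem~\ref{th:undec}).

\item We prove \textbf{\PTIME-completeness in data complexity for warded TGDs
and one-round EGDs} (Corollary~\ref{cor:main}). These are the EGDs for which it
suffices to apply the matches already present in the TGD chase. We describe the
infinite chase, and then the equalities, by a grammar of polynomial size. One
fixpoint computation on grammars does all the query evaluation. The upper bound
uses no lemma of~\cite{BS21} and does not assume the tractability of warded
TGDs.

\item We \textbf{amend the syntactic condition} of~\cite{BS21} so that it implies
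the one-round property (Theorem~\ref{th:safe}). Breaking the amended condition
with one constant in one EGD can already cause \PSPACE-hardness
(Proposition~\ref{pr:pspace}).
\end{enumerate}

\noindent\textbf{Overview.}
Section~\ref{sec:prelim} fixes the terminology. Section~\ref{sec:harmless}
reviews earlier work, gives the counterexample and defines one-round EGDs.
Section~\ref{sec:safe} treats the syntactic condition, and
Section~\ref{sec:qa} proves the upper bound. Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{Relational foundations.}
We fix a finite schema of maximum arity $w$. A \emph{term} is a constant or a
labelled null, and a \emph{fact} is an atom whose arguments are terms. An
\emph{instance} is a possibly infinite set of facts. A \emph{database} is a
finite instance without nulls. Homomorphisms fix all constants, and $h$ maps $I$
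\emph{onto} $I'$ if $h(I)=I'$. A \emph{match} of a conjunction of atoms in $I$
is a homomorphism from it to $I$.

\medskip\noindent\textbf{Dependencies.}
A TGD has the form $\phi\to\exists\mathbf z\,\psi$, and an EGD has the form
$\phi\to x=y$. Here the \emph{body} $\phi$ and the \emph{head} $\psi$ are
conjunctions of atoms over variables and constants, and $x,y$ occur in $\phi$.
Throughout, $\Sigma=\Sigma_T\cup\Sigma_E$ is a finite set of TGDs and EGDs. We
do not consider negation.

\medskip\noindent\textbf{Ontological query answering.}
A \emph{model} of $D\cup\Sigma$ is an instance that contains $D$ and satisfies
$\Sigma$. A \emph{Boolean conjunctive query} (BCQ) $Q$ is an existentially
closed conjunction of atoms. We write $D\cup\Sigma\models Q$ if $Q$ has a match
in every model. A conjunctive query (CQ) with a candidate answer becomes a BCQ
by substitution. In \emph{data complexity}, $\Sigma$ and the query are fixed.

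\medskip\noindent\textbf{The Chase.}
The chase applies the rules in a fair order. A TGD step adds the head, with
fresh nulls for the existential variables. An EGD step replaces a null
everywhere by a constant or an older null, or fails if it would equate distinct
constants. The chase fails exactly when there is no model. Otherwise its result
$\chase(D,\Sigma)$ consists of $D$ and the generated facts, with all
replacements applied. This result is a \emph{universal model}: a model with a
homomorphism to every model~\cite{FKMP05,CGK13}. Our arguments apply to both the
oblivious and the restricted chase.

\medskip\noindent\textbf{Wardedness.}
The \emph{affected} positions form the least set that contains the positions of
all existential variables, and the head positions of each body variable whose
body positions are all affected. A body variable of a TGD or EGD is
\emph{harmful} if all its body positions are affected. A harmful variable of a
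TGD is \emph{dangerous} if it occurs in the head. The set $\Sigma_T$ is
\emph{warded}~\cite{GP15,BGPS19} if each TGD with dangerous variables has a body
atom, its \emph{ward}, that contains all of them and shares no harmful variable
with the rest of the body. In $\chase(D,\Sigma_T)$, nulls occur only at affected
positions.

\section{Adding Harmless EGDs to Warded Datalog$^\pm$}\label{sec:harmless}

\subsection{Prior Work}

Innocuous EGDs~\cite{CGK13} and separable EGDs~\cite{CCF13} leave query answers
unchanged on satisfiable inputs. Specifically, $\Sigma$ is \emph{separable} if
the chase fails only when $D$ itself violates $\Sigma_E$, and otherwise
$D\cup\Sigma$ and $D\cup\Sigma_T$ entail the same BCQs. Harmless EGDs were
proposed in~\cite{BS21} so that equalities could contribute to the answers. A
later article~\cite{BBBS22} announces the same complexity bound. The definitions
and statements we discuss are those of~\cite{BS21}.

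The upper-bound argument of~\cite{BS21} extends the alternating proof-tree
algorithm of~\cite{AGP14}. Berger et al.~\cite{BGPS19} give a simpler
alternating algorithm for warded TGDs without EGDs. We know of no earlier
refutation of the claim for harmless EGDs. Encoding a word problem in
dependencies, as we do below, is a classical technique~\cite{CV85,Mit83}.

Two works are close to our upper bound. Scafoglieri~\cite{Sca26} applies TGDs
first and merges afterwards, and obtains logarithmic-space query answering. His
result concerns linear TGDs and two-atom EGDs with acyclic propagation of
merges, under an entity-resolution semantics. Baget et al.~\cite{BBMT26} answer
path queries over the infinite chase of linear rules, and reduce guarded rules
to linear ones. Our Lemma~\ref{lem:warded} is a reduction of the same kind.

Our other tools also have precedents. The grammars are deterministic hyperedge
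replacement grammars~\cite{DKH97}. Replacing a part by a small summary is the
bottom-up method of Lengauer and Wanke~\cite{LW88}, and types of chase nodes are
standard for guarded rules~\cite{CGK13}. The steps specific to our problem are
the polynomial bound on types in Lemma~\ref{lem:types} and the treatment of
arbitrary EGD bodies in Lemma~\ref{lem:links}.

\subsection{Undecidability Result}

\begin{definition}[{\cite[Definition~3.3]{BS21}}]
The set $\Sigma_E$ is \emph{harmless} if, for every database $D$:
(i)~failure of $\chase(D,\Sigma)$ implies that $\chase(D,\Sigma_T)$ violates
$\Sigma_E$; and (ii)~in the absence of failure, some homomorphism maps
$\chase(D,\Sigma_T)$ onto $\chase(D,\Sigma)$.
\end{definition}

Condition~(i) always holds: if $\chase(D,\Sigma_T)$ satisfies $\Sigma_E$, it is
a model of $D\cup\Sigma$, and the chase cannot fail.

\begin{theorem}\label{th:undec}
There are a set $\Sigma$ of warded TGDs and harmless EGDs and a BCQ $Q$ such
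that it is undecidable, given $D$, whether $D\cup\Sigma\models Q$. This holds
even if $D\cup\Sigma$ is promised to be satisfiable.
\end{theorem}

\begin{proof}
We use the theorem of Markov and Post~\cite{Post47}. There are a finite alphabet
$\Gamma$ and a finite set $\Pi$ of pairs of nonempty words such that the
congruence $\approx$ generated by $\Pi$ on $\Gamma^*$ is undecidable.

Add a new letter $\#$, and take a ternary predicate $F_a$ for each
$a\in\Gamma\cup\{\#\}$. For a nonempty word $p=a_1\cdots a_n$, let $\pth_p(x,z)$
abbreviate
\[
F_{a_1}(x,y_1,z_1),\ F_{a_2}(y_1,y_2,z_2),\ \dots,\ F_{a_n}(y_{n-1},y_n,z),
\]
where the $y_i$ and $z_i$ are new variables at each use. Let $\Sigma$ consist of
\begin{align*}
\node(x)&\to\exists y\ F_a(x,y,y),\node(y)
  &&a\in\Gamma\cup\{\#\} \tag{$\sigma_a$}\\
\pth_a(x,z),\pth_a(x,z')&\to z=z'
  &&a\in\Gamma\cup\{\#\} \tag{$\kappa_a$}\\
\pth_p(x,z),\pth_q(x,z')&\to z=z'
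  &&(p,q)\in\Pi \tag{$\eta_{p,q}$}\\
\mathit{next}_a(x,x'),\pth_{\#a}(x,z),\pth_{\#}(x',z')&\to z=z'
  &&a\in\Gamma \tag{$\lambda_a$}
\end{align*}
and let $Q$ be the BCQ $\mathit{goal}(x,x'),\pth_\#(x,z),\pth_\#(x',z)$. Each
TGD has a single body atom, so $\Sigma_T$ is warded.

\smallskip\noindent\textbf{Harmlessness.}
Let $D$ be any database on which the chase does not fail. Put
$I=\chase(D,\Sigma_T)$ and $M=\chase(D,\Sigma)$. By universality there is a
homomorphism $h:I\to M$. Write $\bar t$ for the final value of a term $t$ in the
chase that builds $M$. We show, by induction along that chase, that the final
form of every fact lies in $h(I)$.

This is clear for the facts of $D$. Suppose $\sigma_a$ is applied to $\node(t)$
and creates $F_a(t,\nu,\nu)$ and $\node(\nu)$. By induction, $\bar t=h(s)$ for
some $\node(s)\in I$. Since $I\models\sigma_a$, it contains $F_a(s,s',s')$ and
$\node(s')$ for some $s'$. Then $M$ contains both $F_a(\bar t,h(s'),h(s'))$ and
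$F_a(\bar t,\bar\nu,\bar\nu)$, so $h(s')=\bar\nu$ by $\kappa_a$. Both new facts
thus end up in $h(I)$. Hence $h(I)=M$.

\smallskip\noindent\textbf{The reduction.}
Given $u,v\in\Gamma^*$, take a constant $c_p$ for each prefix $p$ of $u$ or $v$.
Let $D$ contain all facts $\node(c_p)$ and $\mathit{next}_a(c_p,c_{pa})$ over
these constants, together with $\mathit{goal}(c_u,c_v)$.

Consider any model and any $e$ with $\node(e)$. By $\sigma_a$ and $\kappa_a$
there is a unique $e\cdot a$ with $F_a(e,e\cdot a,e\cdot a)$, and it is again a
node. So words act on nodes. By the rules $\eta_{p,q}$, congruent words act in
the same way. By the rules $\lambda_a$ and induction on $p$, we have
$c_p\cdot\#=(c_\varepsilon\cdot\#)\cdot p$. Therefore $u\approx v$ implies
$c_u\cdot\#=c_v\cdot\#$, and $Q$ holds.

For the converse, take a null $[p]$ for each class of $\approx$, and define
\[
[p]\cdot a=[pa],\qquad c_p\cdot a=[a]\quad(a\in\Gamma),\qquad
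[p]\cdot\#=[p],\qquad c_p\cdot\#=[p].
\]
Add to $D$ the facts $\node(e)$ and $F_a(e,e\cdot a,e\cdot a)$, for each of
these constants and nulls $e$ and each $a\in\Gamma\cup\{\#\}$. The result
satisfies all four groups of rules, and it satisfies $Q$ only if $[u]=[v]$. So
$D\cup\Sigma$ is always satisfiable, and it entails $Q$ exactly when
$u\approx v$.
\end{proof}

This contradicts Theorems~5.2 and~5.3 of~\cite{BS21}. It also shows that no
complete algorithm can work as in Section~5 of that paper, by computing a finite
part of the TGD chase and then applying the EGDs to it.

\subsection{One-Round EGDs}

We keep the idea of running the TGDs first and the EGDs afterwards, but we
exclude feedback among the EGDs.

For an instance $I$, let $\sim$ be the least equivalence relation on terms such
that $h(x)\sim h(y)$ for every EGD $\phi\to x=y$ and every match $h$ of $\phi$
\emph{in $I$}. A \emph{clash} is a pair of distinct equivalent constants. If
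there is no clash, $I/{\sim}$ is obtained by replacing each term with a
representative of its class, namely the constant if the class has one.

\begin{definition}\label{def:oneround}
Let $I$ be a universal model of $D\cup\Sigma_T$. A BCQ $Q$ \emph{follows from
$D$ in one round} if $\sim$ has a clash or $I/{\sim}\models Q$. The set $\Sigma$
is \emph{one-round} if, for every $D$, each BCQ entailed by $D\cup\Sigma$
follows from $D$ in one round.
\end{definition}

A homomorphism $I\to I'$ sends equivalent terms to equivalent terms, so the
choice of $I$ does not matter. On a model $I'$ of $D\cup\Sigma$ the relation
$\sim$ is the identity, so a query that follows in one round is always entailed.
For one-round sets, the two notions therefore coincide.

Every separable set is one-round. Indeed, a violation of $\Sigma_E$ in $D$ is a
clash, and a BCQ true in $I$ stays true in $I/{\sim}$. Note that a single round
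may involve infinitely many matches and produce infinite classes.

\section{Safe vs Unsafe EGDs}\label{sec:safe}

\subsection{A Gap in Safe Taintedness}

In~\cite[Definition~4.3]{BS21}, the positions of harmful variables equated by an
EGD are \emph{tainted}. Taint then spreads, in both directions, along variables
shared by the body and the head of a TGD. \emph{Safe taintedness} requires that
no rule have a constant at a tainted position, and that no variable at a tainted
body position be repeated in that body.

In the proof of Theorem~\ref{th:undec}, only the third positions $F_a[3]$ are
tainted in this sense, and each body variable at such a position occurs once. So
\emph{the undecidable set is safely tainted}. The reason is that taint does not
pass between two occurrences of an existential variable. The same gap affects
the claim that safe taintedness implies
harmlessness~\cite[Theorem~4.5]{BS21}.

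\begin{example}
\[
a(x)\to\exists z\ r(x,z),s(z)\qquad\quad
r(x,z)\to x=z\qquad\quad
s(x),a(x)\to b(x)
\]
\textit{Only $r[2]$ is tainted, so the set is safely tainted. It is not
harmless: on $D=\{a(c)\}$ the full chase derives $b(c)$, while the TGD chase has
no $b$-fact.}~$\blacksquare$
\end{example}

\subsection{Strong Safety: A Syntactic Condition}

From now on we use the following notion of taint.

\begin{definition}
The \emph{tainted} positions form the least set such that:
\begin{enumerate}
\item[(a)] all body positions of a harmful variable equated by an EGD are
tainted;
\item[(b)] if a dangerous \emph{or existential} variable of a TGD occurs in it
at a tainted position, then all its positions in that TGD are tainted.
\end{enumerate}
The set $\Sigma$ is \emph{strongly safe} if, in the body of every TGD and every
EGD, each tainted position holds a variable that occurs only once in that body.
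\end{definition}

A safely tainted set is strongly safe whenever the taint of~\cite{BS21} covers
all or none of the positions of each existential variable. This holds, for
instance, when each existential variable occurs once. Examples~3.1, 3.2 and~3.7
of~\cite{BS21} are strongly safe; its Example~1.1 is not.

\begin{theorem}\label{th:safe}
Let $\Sigma$ be strongly safe and let $I=\chase(D,\Sigma_T)$. If $\sim$ has no
clash, then $I/{\sim}$ is a universal model of $D\cup\Sigma$. In particular,
$\Sigma$ is one-round.
\end{theorem}

\begin{proof}
A null is created by an existential variable and copied only by dangerous
variables. By~(b), it therefore occurs only at tainted positions or only at
untainted ones. By~(a), a null of the second kind is alone in its class. So the
quotient map $\pi:I\to I/{\sim}$ is injective on the set formed by these nulls
and the constants. This set includes every term at an untainted position.

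Let $g$ be a match of a rule body in $I/{\sim}$. For each body atom $\alpha$,
choose a fact of $I$ that $\pi$ maps to $g(\alpha)$. The constants and repeated
variables of the body sit at untainted positions, where $\pi$ is injective.
Hence the chosen facts define a match $h$ in $I$ with $g=\pi\circ h$.

If the rule is a TGD, then $h$ extends to the head in $I$, and composing with
$\pi$ extends $g$. If it is an EGD equating $x$ and $y$, then $h(x)\sim h(y)$,
so $g(x)=g(y)$. Thus $I/{\sim}$ is a model. It is universal because every
homomorphism from $I$ to a model of $D\cup\Sigma$ is constant on each class.
\end{proof}

The restriction cannot simply be dropped for EGD bodies, even if no TGD body has
a tainted position.

\begin{proposition}\label{pr:pspace}
There are a fixed BCQ and a fixed set of warded TGDs and harmless EGDs for which
query answering is \PSPACE-hard, although strong safety fails only through one
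constant in one EGD body.
\end{proposition}

\begin{proof}
Take the following rules, for $a\in\{0,1\}$:
\begin{align*}
\node(x)&\to\exists y\ E_a(x,y),\node(y)\\
\node(x),\mathit{key}(q)&\to\exists z,z'\ V(x,q,z),W(x,q,z')\\
E_a(x,y),\delta_a(q,q'),V(y,q,z),V(x,q',z')&\to z=z'\\
\mathit{start}(i,q,j),V(x,q,\mathsf{yes}),W(x,i,z),W(x,j,z')&\to z=z'.
\end{align*}
The query is $\mathit{ends}(i,j),W(x,i,z),W(x,j,z)$. The TGDs are warded. The
tainted positions are $V[3]$ and $W[3]$, so the only violation is the constant
$\mathsf{yes}$. Only nulls at these positions are ever replaced, and this does
not affect which TGD steps apply. Hence the EGDs are harmless.

It is \PSPACE-hard to decide whether complete deterministic automata
$\mathcal A_1,\dots,\mathcal A_n$ over $\{0,1\}$ accept a common
word~\cite{Koz77}. Assume their state sets are disjoint, and let $q_i$ be the
initial state of $\mathcal A_i$. Let $D$ contain $\node(r)$,
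$\mathit{ends}(0,n)$, the transitions $\delta_a(q,q')$, the facts
$\mathit{start}(i-1,q_i,i)$, and $V(r,q,\mathsf{yes})$ for each final state $q$.
Let $\mathit{key}$ hold of all states and of $0,\dots,n$.

The TGDs build a binary tree with root $r$. Let $p_x$ be the word read from node
$x$ up to $r$. The third rule makes $V(x,q,\mathsf{yes})$ true exactly when
$p_x$ leads from $q$ to a final state. The fourth then merges the $W$-nulls of
$(x,i-1)$ and $(x,i)$ exactly when $\mathcal A_i$ accepts $p_x$. After this, all
rules are satisfied. So the query is entailed exactly when some word is accepted
by all the automata.
\end{proof}

\section{Conjunctive Query Answering with One-Round EGDs}\label{sec:qa}

This section proves the following theorem.

\begin{theorem}\label{th:main}
Fix warded TGDs $\Sigma_T$, arbitrary EGDs $\Sigma_E$, and a bound on the number
of query atoms. Given $D$ and a BCQ $Q$ within this bound, one can decide in
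polynomial time whether $Q$ follows from $D$ in one round.
\end{theorem}

Let $C$ be the set of constants in $D$, $\Sigma$ and $Q$. We proceed in three
steps.
\begin{enumerate}
\item We evaluate small queries on the output of a grammar.
\item We describe a universal model of $D\cup\Sigma_T$ by a grammar.
\item We extend that grammar with equalities that generate $\sim$.
\end{enumerate}

\subsection{Querying a Grammar}

A \emph{grammar} has finitely many nonterminals $A$, each with exactly one
production
\[
A(\mathbf x)\ \Rightarrow\ \exists\mathbf y\ \beta .
\]
The variables $\mathbf x\mathbf y$ are distinct. The finite set $\beta$ consists
of atoms and equalities over $\mathbf x$, $\mathbf y$ and $C$, and of
\emph{calls} $B(\mathbf z)$, where $\mathbf z$ lists distinct variables from
$\mathbf x\mathbf y$. The number of parameters $\mathbf x$ is not bounded. The
start nonterminal has no parameters and is never called.

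A grammar unfolds into a possibly infinite tree, with the start nonterminal at
the root. A node $t$ labelled $A(\mathbf a)$ assigns its \emph{ports}
$\mathbf a$ to $\mathbf x$ and \emph{invents} fresh nulls for $\mathbf y$. Under
this assignment it \emph{emits} the atoms and equalities of $\beta$, and it has
one child for each call. The \emph{output} of the grammar is everything emitted.

Let $X_t$ consist of $C$ and the ports of $t$. Let $\bag(t)$ consist of $X_t$
and the nulls invented at $t$. The nodes whose bags contain a given term form a
connected subtree. A term that lies in bags both inside and outside the subtree
of $t$ belongs to $X_t$.

An \emph{$m$-formula over $X$} is an equality between terms of $X$, or a BCQ
with at most $m$ atoms whose arguments are quantified variables or terms of $X$.
For fixed $m$, their number up to renaming is polynomial in $|X|$. For a set $J$
of facts and equalities, let $\thy_m(J,X)$ be the set of $m$-formulas over $X$
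that follow logically from $J$. Here all terms are read as individual names, and
distinct names may be equal. Thus a formula follows from $J$ exactly when it is
true after merging terms according to the equalities of $J$.

To \emph{freeze} a set of formulas is to replace the quantified variables of
each by fresh nulls. This yields facts and equalities with the same consequences
over the old terms.

\begin{lemma}\label{lem:split}
Let $J$ and $K$ be sets of facts and equalities, and let $X\subseteq Y$. Suppose
that all terms of $K$ lie in $Y$ and no term of $J$ lies in $Y\setminus X$. Then
every formula in $\thy_m(J\cup K,Y)$ follows from $K\cup\thy_m(J,X)$.
\end{lemma}

\begin{proof}
In a chain of equalities between two terms of $Y$, each maximal run of
equalities from $J$ has both ends in $X$. This proves the claim for equalities.

Now let a BCQ $\varphi$ be in $\thy_m(J\cup K,Y)$. Let $\equiv$ and $\equiv_J$
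be the equivalences generated by the equalities of $J\cup K$ and of $J$. Choose
a witness fact in $J$ or $K$ for each atom of $\varphi$, so that the witnesses
match $\varphi$ up to $\equiv$. In the witnesses from $J$, replace each term by
a fixed representative of its $\equiv_J$-class, taken from $X$ when possible.

If a representative is outside $X$, then its class avoids $Y$, and so is a whole
$\equiv$-class. Hence each equivalence needed for the match is now an identity
or relates two terms of $Y$. Take the conjunction of the witnesses from $J$, and
existentially quantify its terms outside $X$. The result is in $\thy_m(J,X)$.
Together with $K$ and the equalities over $Y$ obtained above, it implies
$\varphi$.
\end{proof}

\begin{lemma}\label{lem:eval}
Fix $m$. For a nonterminal $A$, let $J_A$ be everything emitted in the tree
unfolded from $A(\mathbf x)$, with $\mathbf x$ read as nulls. All the sets
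$\thy_m(J_A,C\cup\mathbf x)$ can be computed in time polynomial in the grammar
and $|C|$.
\end{lemma}

\begin{proof}
Define $T_A^i$ in the same way, using only the first $i$ levels of the tree. So
$T_A^0$ contains only trivial formulas. In the production of $A$, replace every
call $B(\mathbf z)$ by a frozen copy of $T_B^i$ over $C\cup\mathbf z$. By
Lemma~\ref{lem:split}, applied to one call at a time with $X=C\cup\mathbf z$,
the $m$-formulas over $C\cup\mathbf x$ that follow from this finite set are
exactly $T_A^{i+1}$. We find them in polynomial time, by merging equal terms and
trying all assignments for each $m$-formula.

The sets $T_A^i$ grow with $i$ and have polynomial total size. The iteration
therefore reaches a fixpoint after polynomially many steps. The fixpoint is the
required family, because each consequence of $J_A$ depends on finitely many
levels.
\end{proof}

\subsection{A Grammar for the Warded Chase}

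\begin{lemma}\label{lem:warded}
For fixed warded $\Sigma_T$, one can compute from $D$ in polynomial time a
grammar $G$ whose output is a universal model of $D\cup\Sigma_T$. It has no
equalities, and each nonterminal has at most $w$ parameters.
\end{lemma}

\begin{proof}
A \emph{grounding} of a TGD replaces all its non-harmful body variables by
constants of $C$. There are polynomially many groundings. By wardedness, the
body atoms of a grounding other than the ward share no variable with the ward or
the head. They form a BCQ, which we call the \emph{condition}. The grounding
says that, if its condition holds, then so does the \emph{residual rule}
$\mathit{ward}\to\exists\mathbf z\,\mathit{head}$. If the TGD has no dangerous
variables, the whole body is the condition and the residual rule has an empty
body.

For a set $R$ of residual rules, define a grammar $G_R$ as follows. It has a
nonterminal for each atom $\alpha$ over $C$ and variables, up to renaming, whose
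parameters are the variables of $\alpha$. The production emits $\alpha$. For
each rule of $R$ whose body atom maps to $\alpha$, it also introduces new
variables for the existential variables and calls each atom of the resulting
head. The start production calls the facts of $D$, and treats the rules with
empty body in the same way.

The output $I_R$ is a model of $D\cup R$, and it maps, level by level, into
every model of $D\cup R$. Its nulls occur only at affected positions, because
the head variables of residual rules are existential or dangerous.

Start with $R=\emptyset$. Using Lemma~\ref{lem:eval}, repeatedly add to $R$ the
residual rule of each grounding whose condition holds in $I_R$. By induction,
every model of $D\cup\Sigma_T$ satisfies $R$: since $I_R$ maps into it, the
conditions found are true in it. After polynomially many steps $R$ is stable,
and $I_R$ satisfies all groundings. A non-harmful variable can be matched in
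$I_R$ only to a constant, so $I_R\models\Sigma_T$. Take $G=G_R$.
\end{proof}

Fix this grammar $G$ and its output $I$. An EGD match near a node may also use
facts from outside the subtree of that node. We next show that only polynomially
many such contexts need to be distinguished.

The \emph{$m$-type} of a node $t$ is its nonterminal together with
$\thy_m(I,X_t)$. Here and below, we write the nulls of $\bag(t)$ as the
variables that they instantiate in the production.

\begin{lemma}\label{lem:types}
Fix $m$.
\begin{enumerate}
\item[(a)] From the $m$-type of $t$ one can compute $\thy_m(I,\bag(t))$, and
hence the $m$-types of the children of $t$, in polynomial time.
\item[(b)] The number $n_m$ of $m$-types that occur is polynomial in $|D|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $K_t$ be the set of facts emitted in the subtree of $t$.

(a) Apply Lemma~\ref{lem:split} with $K=K_t$ and $X=X_t$, where $J$ is the set
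of facts emitted elsewhere and $Y$ is the union of the bags in the subtree. It
shows that an $m$-formula over $\bag(t)$ holds in $I$ exactly when it follows
from $K_t\cup\thy_m(I,X_t)$. To compute these consequences, let
$A(\mathbf x)\Rightarrow\exists\mathbf y\,\beta$ be the production at $t$. Add a
nonterminal with parameters $\mathbf x\mathbf y$, whose production consists of
$\beta$ and a frozen copy of $\thy_m(I,X_t)$, and apply Lemma~\ref{lem:eval}.

(b) We have $n_0\le|G|$, since $I$ has no equalities. Let $m\ge1$. For a port
$a$ of $t$, let $s_a$ be the ancestor that invented it. The \emph{record} of $t$
lists the nonterminal of $t$ and, for each port $a$:
\begin{itemize}
\item the $(m-1)$-type of $s_a$;
\item which ports of $t$ lie in $\bag(s_a)$, and which variables they
instantiate there.
\end{itemize}
There are at most $w$ ports, and hence at most
$|G|\cdot\bigl(n_{m-1}(|G|+1)^w\bigr)^w$ records. By induction on $m$, it
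suffices to show that the record determines the $m$-type.

Let $\varphi$ be a BCQ over $X_t$ with at most $m$ atoms. If it mentions no
port, its truth does not depend on $t$. Otherwise, it mentions a port $a$ such
that all ports in $\varphi$ lie in $\bag(s_a)$; for instance, one with $s_a$
deepest. The record identifies such a port, and lets us rewrite $\varphi$ in the
variables of $s=s_a$.

All facts containing $a$ lie in $K_s$. So a match of $\varphi$ uses at most
$m-1$ facts outside $K_s$. The terms of these facts that are not in $X_s$ occur
neither in $K_s$ nor in $\bag(s)$. Quantifying them gives a member of
$\thy_{m-1}(I,X_s)$ which, with $K_s$, implies $\varphi$. Thus $\varphi$ holds
in $I$ exactly when it follows from $K_s\cup\thy_{m-1}(I,X_s)$. This depends
only on the $(m-1)$-type of $s$.
\end{proof}

\subsection{Adding the Equalities}

An EGD may equate terms that lie far apart in the tree, whereas a grammar can
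only equate terms in one bag. We bridge the distance with partial matches.

A \emph{cut} consists of an EGD $\phi\to x=y$ and a partial map $g$ from its
variables to terms, whose domain separates $x$ from $y$. That is, the domain of
$g$ meets every sequence of variables from $x$ to $y$, endpoints included, in
which consecutive variables share an atom of $\phi$. The \emph{values} of the
cut are the terms $h(x)$ and $h(y)$, for all matches $h\supseteq g$ of $\phi$ in
$I$. The only value of a term is the term itself.

An \emph{item} is a term or a cut. A term is \emph{present} at $t$ if it lies in
$\bag(t)$, and a cut is present at $t$ if its range lies in $\bag(t)$. Two items
are \emph{linked} if they are present at a common node and have a common value.

\begin{lemma}\label{lem:links}
Two terms are $\sim$-equivalent in $I$ if and only if they are joined by a chain
of links.
\end{lemma}

\begin{proof}
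($\Leftarrow$) It suffices to show that all values of a cut $g$ are equivalent.
Let $h,h'\supseteq g$ be matches. Let $U$ be the set of variables reachable from
$x$ while avoiding the domain of $g$; it is empty if $x$ is in that domain. Then
$y\notin U$. Let $h''$ agree with $h$ on $U$ and with $h'$ elsewhere.

An atom with a variable in $U$ has all its variables in $U$ or in the domain of
$g$, so $h''$ maps it as $h$ does. Every other atom is mapped as by $h'$. Hence
$h''$ is a match, and $h(x)=h''(x)\sim h''(y)=h'(y)$. Since $h$ and $h'$ were
arbitrary, all values of $g$ are equivalent.

($\Rightarrow$) It suffices to join $u=h(x)$ to $v=h(y)$ for a match $h$ of an
EGD $\phi\to x=y$. Choose nodes $s,s'$ with $u\in\bag(s)$ and $v\in\bag(s')$. If
$s=s'$, the restriction of $h$ to $\{x,y\}$ is a cut linked to both $u$ and $v$.

Otherwise, let $e_1,\dots,e_n$ be the tree edges on the path from $s$ to $s'$.
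Let $Z_i$ be the intersection of the bags at the two ends of $e_i$. Let $g_i$ be
the restriction of $h$ to the variables that it maps into $Z_i$. A term outside
$Z_i$ occurs on only one side of $e_i$, and two such terms in a common fact
occur on the same side. As $s$ and $s'$ are on opposite sides, the domain of
$g_i$ separates $x$ from $y$. So $g_i$ is a cut. It is present at both ends of
$e_i$, and $u$ and $v$ are among its values. Therefore $u,g_1,\dots,g_n,v$ is a
chain of links.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $m$ be twice the largest number of atoms in an EGD body. Compute $G$ by
Lemma~\ref{lem:warded}, and the $m$-type of the root by Lemma~\ref{lem:eval}. By
Lemma~\ref{lem:types}, a search from the root type finds all $m$-types in
polynomial time. Use these types as nonterminals: each keeps its old production,
with the calls directed to the types of the children. The tree and its output
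$I$ do not change.

Only polynomially many items are present at a node $t$, because the EGDs are
fixed. Whether two of them share a value can be read off $\thy_m(I,\bag(t))$.
Indeed, this asks for matches of at most two EGD bodies, with some variables
prescribed in $\bag(t)$ and one equality imposed. So we can compute the links at
$t$ from its type.

Now regard each cut that is present somewhere as a new null. A cut present at a
non-root node $t$ is also present at its parent exactly when its range lies in
$X_t$. Extend the production for the type of $t$ with:
\begin{itemize}
\item a parameter for each cut with range in $X_t$, unless $t$ is the root, to
be supplied by the caller;
\item an existential variable for each other cut present at $t$;
\item an equality for each pair of linked items present at $t$.
\end{itemize}
The new grammar has polynomial size. The nodes at which a cut is present form a
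connected subtree, so each cut is represented by exactly one null. The output
$I^+$ therefore consists of $I$ and one equality for each link.

By Lemma~\ref{lem:links}, these equalities induce exactly $\sim$ on the old
terms. The new nulls occur in no fact. Let $k$ be the bound on the number of
query atoms, and compute $\thy_k(I^+,C)$ by Lemma~\ref{lem:eval}. There is a
clash exactly when this set contains an equality between distinct constants. If
it contains none, then it contains $Q$ exactly when $I/{\sim}\models Q$.
\end{proof}

\begin{corollary}\label{cor:main}
CQ answering under one-round sets $\Sigma$ with warded TGDs is \PTIME-complete
in data complexity. In particular, this holds for separable sets and for
strongly safe sets with warded TGDs.
\end{corollary}

\begin{proof}
For one-round sets, entailment is the same as following in one round, whether or
not $D\cup\Sigma$ is satisfiable. So Theorem~\ref{th:main} gives the upper
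bound. Separable sets are one-round, as observed after
Definition~\ref{def:oneround}, and strongly safe sets are one-round by
Theorem~\ref{th:safe}. For hardness, a Datalog program without EGDs belongs to
all these classes, and some fixed Datalog program has a \PTIME-hard fact
entailment problem~\cite{DEGV01}.
\end{proof}

\section{Conclusion}\label{sec:concl}

Harmlessness limits the effect of EGDs on TGDs but not their effect on one
another, and it does not ensure decidability. For warded TGDs, the \PTIME{}
bound claimed in~\cite{BS21} does hold when one round of EGD applications
suffices, and a small change to safe taintedness guarantees this. The degree of
our polynomial grows quickly with the arity and the size of the EGD bodies, so
the proof does not by itself give a practical algorithm. Finding one is a
natural next step, as is identifying restricted forms of feedback among EGDs
that keep query answering tractable under warded TGDs.

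\end{document}
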